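\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\F{\mathcal{F}}

\title{RoLNiP Revisited: A Short Proof of Robustness to\\ Noisy Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Maheshwara and Manwani that a rescaled symmetric loss is robust to conditional noise in pairwise similarity labels. The proof rests on one fact. When the weights on the two labels sum to one, noise subtracts the flip rate from each weight. The scaling constant of the theorem is obtained by adding these rates in advance, and uniform noise is a special case. We prove the theorem with its original hypotheses, constant and definition of noisy risk. We also observe that this noisy risk is not in general the expected loss on a noisy pair. For the expected loss, we show by an example that the original constant can fail, and the same argument recovers a known constant that works.
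\end{abstract}

\noindent\textbf{Keywords:} Pairwise comparisons, label noise, symmetric losses, cost-sensitive learning

\section{Introduction}
It is often easier to ask whether two examples share a class than to ask for the class of either one. The answers are called similar/dissimilar (SD) labels. \citet{bao} learn a binary classifier from similar pairs and unlabeled points. \citet{shimada} express the classification risk through similar and dissimilar pairs. Annotators make mistakes, so one would like the minimizer of this risk to survive random flips of the SD labels.

For ordinary class labels, this question is well understood. \citet{manwani} study the noise tolerance of risk minimization under several standard losses. \citet{ghosh} consider \emph{symmetric} losses, for which $l(z,1)+l(z,-1)$ is constant. They prove that such losses tolerate uniform noise and, after one label is reweighted, class-conditional noise. \citet{vanrooyen} and \citet{charoen} prove related results for the balanced risk. \citet{natarajan13} compensate for class-conditional noise by a weighted 0-1 loss, and \citet{natarajan18} treat cost-sensitive objectives. \citet{dan} bring loss correction and weighting to SD labels.

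\citet{rolnip} develop the symmetric loss approach for SD labels under the name RoLNiP. Their main result (their Theorem~2) gives a constant $C$ such that multiplying the loss for the label ``dissimilar'' by $C$ makes their noisy risk and the noise-free risk have the same minimizers. The only proof of it that we know is theirs. It expands the noisy risk and isolates two coefficients, and three calculations are then needed to cover both noise models. (a) The value of $C$ is substituted to show that the coefficients are equal. (b) It is substituted again to show that they are positive. (c) Uniform noise is handled by a separate expansion.

This paper replaces these calculations by a one-line identity. The proofs use no outside result.

\subsubsection*{Our Contributions:}
\begin{enumerate}
\item We give one short argument for both robustness theorems of \citet{rolnip}.
\begin{itemize}
\item \textbf{Uniform SD Label Noise:} Theorem~\ref{thm:uniform} becomes the case $C=1$ of the main theorem.
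\item \textbf{SD Conditional SD Label Noise:} We observe that $C$ comes from two weights that sum to one, each being a noise rate plus a common multiple of a noise-free prior. Theorem~\ref{thm:main} follows because noise removes exactly the noise rates.
\end{itemize}
\item We point out that the main theorem depends on the particular noisy risk used by \citet{rolnip}. If that risk is replaced by the expected loss on a noisy pair, the statement is false (Section~\ref{sec:example}). The same identity then gives the constant of \citet{ghosh} in place of $C$ (Theorem~\ref{thm:expected}).
\end{enumerate}

\section{Learning with Similar and Dissimilar Pairs}
Examples lie in $\X\subseteq\R^d$ and have classes in $\Y=\{+1,-1\}$, with class priors $\pi_+$ and $\pi_-$. A pair $(\x,\x')$ with classes $(y,y')$ has SD label $\tau=yy'$. Write $\pi_S=P(\tau=1)$ and $\pi_D=P(\tau=-1)$. Let $\E_S$ and $\E_D$ denote expectation over the pair given $\tau=1$ and $\tau=-1$, respectively. The definitions below require $\pi_S,\pi_D>0$ and $\pi_+\neq\pi_-$, which we assume throughout.

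\subsection{Risk Minimization with SD Labels}
Let $\F$ be any class of measurable functions $f:\X\to\R$. A measurable loss $l:\R\times\Y\to\R_+$ is \emph{symmetric} if there is a constant $K$ with
\[
l(f(\x),1)+l(f(\x),-1)=K\qquad\text{for all }\x\in\X,\ f\in\F.
\]
These losses then lie in $[0,K]$, so all expectations below are finite. For $t\in\{+1,-1\}$, put
\[
L(z,t)=\frac{\pi_+\,l(z,t)-\pi_-\,l(z,-t)}{\pi_+-\pi_-},\qquad
g(t)=\frac{L(f(\x),t)+L(f(\x'),t)}{2}.
\]
Thus $g(t)$ is the loss of $f$ on a pair that carries the label $t$. The noise-free SD risk of \citet{shimada} is
\begin{equation}\label{eq:clean}
R_L(f)=\pi_S\,\E_S[g(1)]+\pi_D\,\E_D[g(-1)].
\end{equation}
Summing the definition of $L$ over $t$ gives $L(z,1)+L(z,-1)=l(z,1)+l(z,-1)$. Hence, for a symmetric loss,
\begin{equation}\label{eq:sym}
g(1)+g(-1)=K.
\end{equation}

\subsection{SD Label Noise}
The learner sees a label $\tilde\tau$ in place of $\tau$. Given $\tau$, the label $\tilde\tau$ is independent of the pair. We consider two models.
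\begin{enumerate}
\item \textbf{Uniform SD Label Noise:} Every label is flipped with probability $\eta<1/2$.
\item \textbf{SD Conditional SD Label Noise:} The label $1$ is flipped with probability $\eta_S$ and the label $-1$ with probability $\eta_D$, where $\eta_S+\eta_D<1$.
\end{enumerate}
The first model is the case $\eta_S=\eta_D=\eta$ of the second. We write
\[
\delta=1-\eta_S-\eta_D>0 .
\]
The noisy labels $1$ and $-1$ have the positive probabilities $\pi_S^\eta=(1-\eta_S)\pi_S+\eta_D\pi_D$ and $\pi_D^\eta=\eta_S\pi_S+(1-\eta_D)\pi_D$.

\section{Robust Learning under SD Label Noise}

\subsection{Which Risk Is Minimized under Noise?}
For a constant $C>0$, let $\hat L(z,1)=L(z,1)$ and $\hat L(z,-1)=C\,L(z,-1)$. \citet{rolnip} specify the noisy risk of $\hat L$ in the first display of the proof of their Theorem~2. In our notation, it is
\begin{equation}\label{eq:noisy}
\begin{split}
R^\eta_{\hat L}(f)={}&\pi_S^\eta\,\Big((1-\eta_S)\,\E_S[g(1)]+\eta_D\,\E_D[g(1)]\Big)\\
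&+C\pi_D^\eta\,\Big(\eta_S\,\E_S[g(-1)]+(1-\eta_D)\,\E_D[g(-1)]\Big).
\end{split}
\end{equation}
We write $R_L^\eta$ when $C=1$. Theorems~\ref{thm:uniform} and~\ref{thm:main} concern this risk. Section~\ref{sec:expected} treats the other natural choice, the expected loss on a noisy pair.

\subsection{Robustness Criteria}
A method is noise tolerant in the sense of \citet{manwani} if training with and without noise leads to the same accuracy on noise-free data. We show that the noisy risk is a positive multiple of $R_L$ plus a term that does not depend on $f$. The two risks then rank all classifiers in the same order and have the same set of minimizers in $\F$. With the same rule for breaking ties, they select the same classifier, which gives noise tolerance.

\subsection{Robustness of Risk Minimization with Uniform Noise}
\begin{theorem}[{\citealp[Theorem~1]{rolnip}}]\label{thm:uniform}
Let $l$ be symmetric and let the noise be uniform with $\eta<1/2$. Then $R_L^\eta(f)=(1-2\eta)R_L(f)+\eta K$ for every $f\in\F$. In particular, SD risk minimization is noise tolerant.
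\end{theorem}
\begin{proof}
Take $\eta_S=\eta_D=\eta$ in Theorem~\ref{thm:main}, which is proved independently below. Then $a=\pi_S^\eta$ and $b=\pi_D^\eta$, so $C=1$ and eq.~\eqref{eq:main} is the stated formula.
\end{proof}
Thus, uniform noise calls for no rescaling, and its rate need not be known.

\section{Robust Learning under SD Conditional Noise}
We now state and prove the main theorem.

\begin{theorem}[{\citealp[Theorem~2]{rolnip}}]\label{thm:main}
Let $l$ be symmetric and let $\eta_S+\eta_D<1$. Define $\hat L$ with
\[
C=\frac{\pi_S^\eta\,b}{\pi_D^\eta\,a},\qquad\text{where}\quad
a=\eta_S\pi_D+(1-\eta_D)\pi_S,\quad b=(1-\eta_S)\pi_D+\eta_D\pi_S .
\]
Then $R^\eta_{\hat L}$ and $R_L$ have the same minimizers in $\F$. More precisely, for every $f\in\F$,
\begin{equation}\label{eq:main}
\frac{a}{\pi_S^\eta}\,R^\eta_{\hat L}(f)=\delta\,R_L(f)+K(b\eta_S+a\eta_D).
\end{equation}
\end{theorem}
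\begin{proof}
Since $\pi_S+\pi_D=1$, we have $a=\eta_S+\delta\pi_S$ and $b=\eta_D+\delta\pi_D$. So $a$ and $b$ are positive and sum to one. By eq.~\eqref{eq:sym}, for any numbers $w$ and $\rho$,
\begin{equation}\label{eq:key}
(1-\rho)\,w\,g(t)+\rho\,(1-w)\,g(-t)=(w-\rho)\,g(t)+\rho(1-w)K .
\end{equation}
Group eq.~\eqref{eq:noisy} by the true label, and apply eq.~\eqref{eq:key} with $(t,w,\rho)=(1,a,\eta_S)$ and $(-1,b,\eta_D)$:
\begin{align*}
\frac{a}{\pi_S^\eta}\,R^\eta_{\hat L}(f)
&=\E_S\big[(1-\eta_S)\,a\,g(1)+\eta_S\,b\,g(-1)\big]+\E_D\big[(1-\eta_D)\,b\,g(-1)+\eta_D\,a\,g(1)\big]\\
&=\underbrace{(a-\eta_S)}_{\delta\pi_S}\E_S[g(1)]+\underbrace{(b-\eta_D)}_{\delta\pi_D}\E_D[g(-1)]+K(b\eta_S+a\eta_D).
\end{align*}
This is eq.~\eqref{eq:main}. The minimizers agree because $a/\pi_S^\eta$ and $\delta$ are positive.
\end{proof}

The proof also shows how to find $C$. Suppose that one unit of weight is to be divided between the two labels. By eq.~\eqref{eq:key}, noise will take $\eta_S$ from the first weight and $\eta_D$ from the second. We set these amounts aside and divide the remainder $\delta$ in the ratio $\pi_S:\pi_D$ required by eq.~\eqref{eq:clean}. This gives $a$ and $b$. The other factor in $C$, namely $\pi_S^\eta/\pi_D^\eta$, only cancels the unequal prefactors in eq.~\eqref{eq:noisy}. The hypothesis $\eta_S+\eta_D<1$ says that some weight remains to be divided.

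\subsection{Comparison with Earlier Proofs}
The ingredients of eq.~\eqref{eq:key} are known. Replacing $g(-t)$ by $K-g(t)$ is the device of \citet{ghosh}, and \citet{rolnip} use it too. Weights that sum to one are the usual way to encode a threshold in cost-sensitive classification \citep{elkan,scott}. The idea that noise can be undone by moving this threshold is that of \citet{natarajan13,natarajan18}. In their terms, $b$ is the image of the threshold $\pi_D$ under the map $p\mapsto\eta_D+\delta p$ from clean to noisy label probabilities.

The step added here is to recognize this form in the constant $C$ before expanding anything. The original proof instead arrives at the two fractions
\[
\frac{(1-\eta_S)\pi_S^\eta-\eta_S\pi_D^\eta C}{\pi_S}
\qquad\text{and}\qquad
\frac{(1-\eta_D)\pi_D^\eta C-\eta_D\pi_S^\eta}{\pi_D}.
\]
It uses a chain of six equalities to show that they agree, and four more to find their sign. In the proof above, these fractions never arise, and both facts come from the subtractions $a-\eta_S$ and $b-\eta_D$. Applying the class-conditional theorem of \citet{ghosh} directly to the pairs does not give Theorem~\ref{thm:main}. It gives a statement with a different risk and a different constant, to which we now turn.

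\section{Analysis of the Expected Noisy Loss}\label{sec:expected}
The average of the scaled pair loss over a noisy training set has expectation
\begin{equation}\label{eq:expected}
\begin{split}
\widetilde R_{\hat L}(f)={}&\pi_S\,\E_S\big[(1-\eta_S)\,g(1)+\eta_S\,C\,g(-1)\big]\\
&+\pi_D\,\E_D\big[(1-\eta_D)\,C\,g(-1)+\eta_D\,g(1)\big].
\end{split}
\end{equation}
In general this differs from eq.~\eqref{eq:noisy}. There, $\E_S$ and $\E_D$ are mixed with the probabilities $P(\tilde\tau\mid\tau)$, whereas conditioning on $\tilde\tau$ calls for $P(\tau\mid\tilde\tau)$.

\subsection{The Scaling Constant for the Expected Loss}
The priors $\pi_S$ and $\pi_D$ already appear in eq.~\eqref{eq:expected}, so the remainder $\delta$ should now be divided equally. The resulting constant is that of \citet{ghosh} for class labels. For the 0-1 loss, the same weights appear in \citet{natarajan13} and, with SD labels, in \citet{dan}.

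\begin{theorem}\label{thm:expected}
Let $l$ be symmetric and let $\eta_S+\eta_D<1$. Define $\hat L$ with the constant
\[
C_0=\frac{1-\eta_S+\eta_D}{1+\eta_S-\eta_D}
\]
in place of $C$. Then $\widetilde R_{\hat L}$ and $R_L$ have the same minimizers in $\F$.
\end{theorem}
\begin{proof}
The weights $a_0=\eta_S+\delta/2$ and $b_0=\eta_D+\delta/2$ are positive, sum to one, and satisfy $C_0=b_0/a_0$. Multiply eq.~\eqref{eq:expected} by $a_0$, and apply eq.~\eqref{eq:key} with $(t,w,\rho)=(1,a_0,\eta_S)$ and $(-1,b_0,\eta_D)$. This gives
\[
a_0\,\widetilde R_{\hat L}(f)=\frac{\delta}{2}\,R_L(f)+K(\pi_S\,b_0\,\eta_S+\pi_D\,a_0\,\eta_D).\qedhere
\]
\end{proof}
Under uniform noise, $C_0=1$ and the last display reduces to $\widetilde R_L(f)=(1-2\eta)R_L(f)+\eta K$. Thus, Theorem~\ref{thm:uniform} holds for either meaning of noisy risk.

\subsection{An Example Separating the Two Risks}\label{sec:example}
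Under conditional noise, the constant of Theorem~\ref{thm:main} can fail for the expected loss. Let $\X=\{+1,-1\}$, $y=x$ and $\pi_+=0.55$, and draw the two members of a pair independently. Let $\F$ consist of the four maps $\X\to\{+1,-1\}$, and let $l$ be the 0-1 loss. Then $L(z,t)=\frac12-5zt$ for $z=\pm1$, and $\E[\tau\mid x]=0.1\,x$. The two members of a pair play the same role, so
\[
R_L(f)=\tfrac12-5\,\E[f(x)\tau]=\tfrac12-\tfrac12\,\E[xf(x)].
\]
The unique minimizer is $f(x)=x$, which has accuracy $100\%$.

Now take $(\eta_S,\eta_D)=(0.2,0.1)$. The probabilities $q_x=P(\tilde\tau=1\mid x)$ are $q_{1}=0.485$ and $q_{-1}=0.415$, and
\[
\widetilde R_{\hat L}(f)=\tfrac12\big(\pi_S^\eta+C\pi_D^\eta\big)-5\,\E\Big[f(x)\big(q_x-C(1-q_x)\big)\Big].
\]
Here $\pi_S=0.505$, so the constant of Theorem~\ref{thm:main} is
\[
C=\frac{0.4535\cdot0.4465}{0.5465\cdot0.5535}<0.7 .
\]
For both values of $x$, we get $q_x-C(1-q_x)>0.415-0.7\cdot0.585>0$. The unique minimizer of $\widetilde R_{\hat L}$ is therefore $f\equiv1$, which has accuracy $55\%$. With $C_0=9/11$, Theorem~\ref{thm:expected} restores the minimizer $f(x)=x$.

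\section{Conclusion}
We gave a short, self-contained proof of the robustness theorems of \citet{rolnip}. For a symmetric loss and label weights that sum to one, SD label noise lowers each weight by its flip rate and adds a constant. Dividing the remaining weight in the ratio $\pi_S:\pi_D$ proves their main theorem for their noisy risk. Dividing it equally gives the constant $C_0$, which is the one to use when the objective is the average loss over noisy pairs.

\end{document}
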